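\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}

\def\cS{{\mathcal{S}}}
\def\ba{{\mathbf{a}}} \def\br{{\mathbf{r}}} \def\bx{{\mathbf{x}}}
\def\by{{\mathbf{y}}} \def\bz{{\mathbf{z}}} \def\bA{{\mathbf{A}}}
\def\C{{\mathbb{C}}} \def\E{{\mathbb{E}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Summed Coherence Statistics and a Short Proof of a Support Detection Bound for OMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Kim, Dai, and Perrins bounded the probability that orthogonal matching pursuit (OMP) misses the support of a $K$-sparse signal in $\C^N$ measured by a random phase-rotated (RPR) matrix. We give a short proof of their bound, with the same constants, by applying Markov's inequality once to a function of the matrix and the support. The proof needs neither eigenvalue estimates nor a probabilistic analysis of the residuals. It also shows that $O(K^2+K\ln(N/\epsilon))$ measurements suffice, with probability at least $1-\epsilon$, for all signals with a given support at once.
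\end{abstract}

\section{Introduction}
A random phase-rotated (RPR) matrix has independent entries of equal modulus and uniform phase. It is a natural model for measurements taken through phase shifters. Duan, Kim, Dai, and Perrins studied support detection (SD) by orthogonal matching pursuit (OMP) for this ensemble. Their main result \cite[Theorem 2]{Duan19} is that, for an $M\times N$ RPR matrix and a fixed $K$-sparse signal, the probability of an SD error is at most
\begin{equation}\label{target}
\Big(1-\frac2g\Big)^{-\frac12}KN\,e^{-\frac{M}{gK^2}}\quad\text{for every } g>2.
\end{equation}

There are two standard routes to bounds of this kind. The one taken in \cite{Duan19} is due to Tropp and Gilbert \cite{Tropp07}. It conditions on an event that controls the least singular value of the columns in the support, and then tests every other column against each of the $K$ residuals. Because the residuals depend on the whole matrix, this requires a comparison with a second run of OMP that is confined to the support. The other route, used by Kunis and Rauhut \cite{Kunis08} for random Fourier matrices, verifies Tropp's condition \cite{Tropp04} that all correlations between distinct columns are below $1/(2K-1)$. This route is more direct, but the exponent it gives is at most $M/(2K-1)^2$. For every $K\ge2$, that falls short of \eqref{target} when $g$ is close to $2$.

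In this paper, we show that the direct route does give \eqref{target}, and more, if the squared correlations are summed before they are estimated. The correlations of one column with the others are independent, so the exponential moment of their sum factors. The exponent then has order $M/K$ instead of $M/K^2$. The two lemmas that we use are variants of known facts, and both are proved in full. Our contribution is the way they are combined, which yields a stronger bound and recovers the constants of \eqref{target} for all $M$, $N$, $K$, and $g$.

\section{Summed Coherence Statistics}
Let $\bA=[\ba_1,\ldots,\ba_N]\in\C^{M\times N}$ be an RPR matrix, i.e.,
\begin{equation}\label{rpr}
A_{mn}=\zeta_{mn}/\sqrt M,
\end{equation}
where the $\zeta_{mn}$ are independent and uniform on the unit circle. Every column has unit norm. Fix a set $\cS\subset\{1,\ldots,N\}$ of size $K$, with $1\le K<N$; for $K=N$ there is nothing to detect. To each column we attach the statistic
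\begin{equation}\label{Q}
Q_n\triangleq\sum_{l\in\cS\setminus\{n\}}|\ba_n^*\ba_l|^2,
\end{equation}
where $^*$ is the conjugate transpose. The sum has $K-1$ terms if $n\in\cS$ and $K$ terms otherwise.

\begin{lemma}\label{lem:mgf}
For every $n$ and every $\lambda\in[0,1)$,
\begin{equation}\label{mgf}
\E\big[e^{\lambda MQ_n}\big]\le(1-\lambda)^{-|\cS\setminus\{n\}|}.
\end{equation}
\end{lemma}

\quad\textit{Proof:} See Appendix \ref{app:mgf}.

\begin{remark}
For a single correlation, \eqref{mgf} and its derivation from moments appear in \cite[Sec.~3.3]{Kunis08}. The moments are those of a planar random walk, and their interpretation as a count of words is classical; see \cite{Richmond09,Borwein10}. Sums of the form \eqref{Q} have been studied for deterministic matrices and random supports, e.g., in \cite{Barg15}.
\end{remark}

\section{Support Detection Bounds for OMP}
We first show that small values of the $Q_n$ force OMP to succeed, and then estimate how likely such values are.

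\subsection{Measurement Model and Recovery Condition}
The data are $\by=\bA\bx$, where $\bx\in\C^N$ has support $\cS$. Algorithm \ref{alg} estimates $\cS$ from $\bA$, $\by$, and $K$, with ties broken arbitrarily. Since $\br_t$ is a least-squares residual, it is orthogonal to $\ba_n$ for every $n\in\cS_t$.

\begin{algorithm}[t]
\caption{OMP}\label{alg}
\begin{algorithmic}[1]
\State $\cS_0=\emptyset$, $\hat\bx_0=\mathbf 0$, $\br_0=\by$.
\For{$t=1,\ldots,K$}
\State Pick $n_t\notin\cS_{t-1}$ maximizing $|\ba_{n_t}^*\br_{t-1}|$.
\State $\cS_t=\cS_{t-1}\cup\{n_t\}$.
\State Let $\hat\bx_t$ minimize $\|\by-\bA\bz\|_2$ over $\supp(\bz)\subseteq\cS_t$.
\State $\br_t=\by-\bA\hat\bx_t$.
\EndFor
\State \Return $\cS_K$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:omp}
Let $\bA$ be any matrix with unit-norm columns such that
\begin{equation}\label{cond}
Q_i+Q_j<\frac1{2K-1}\quad\text{for all } i\in\cS,\ j\notin\cS.
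\end{equation}
Then Algorithm \ref{alg} returns $\cS$ for every $\bx$ with support $\cS$.
\end{lemma}

\quad\textit{Proof:} See Appendix \ref{app:omp}.

\begin{remark}
Condition \eqref{cond} is a sum-of-squares form of the recovery condition of Dossal and Mallat and of Gribonval and Nielsen \cite{Gribonval08}; see \cite[Proposition 2.2]{Denis09}. That condition in turn refines the cumulative coherence condition of \cite{Tropp04}. The proof is the usual largest-coefficient argument \cite[Ch.~5]{Foucart13}, followed by the Cauchy--Schwarz inequality.
\end{remark}

\subsection{Support Detection Performance Guarantee}
Our main result is the following. Its second and third assertions, restricted to a single signal, are \cite[Theorem 2]{Duan19}.

\begin{theorem}\label{thm}
Let $\bA$ follow \eqref{rpr}. Algorithm \ref{alg} returns $\cS$ for all $\bx$ with support $\cS$ simultaneously, except on an event whose probability $P_e$ satisfies
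\begin{equation}\label{strong}
P_e\le\frac{\sqrt{K(N-K)}}{(1-\lambda)^{K-\frac12}}\;e^{-\frac{\lambda M}{4K-2}},\quad 0\le\lambda<1.
\end{equation}
In particular,
\begin{equation}\label{weak}
P_e\le\Big(1-\frac2g\Big)^{-\frac12}KN\,e^{-\frac{M}{gK^2}},\quad g>2.
\end{equation}
Hence, for $\epsilon\in(0,1)$ and $g>2$, we have $P_e\le\epsilon$ whenever
\begin{equation}\label{count}
M\ge gK^2\ln\bigg(\frac{KN}{\epsilon\sqrt{1-2/g}}\bigg).
\end{equation}
\end{theorem}

\quad\textit{Proof:} See Appendix \ref{app:thm}.

The free variable $\lambda$ can be used to improve on \eqref{count}. With $\lambda=1/2$, the right side of \eqref{strong} is at most $2^KNe^{-M/(8K)}$, so $P_e\le\epsilon$ as soon as
\begin{equation}\label{newcount}
M\ge 8K\big(K\ln2+\ln(N/\epsilon)\big).
\end{equation}
Here the logarithm is multiplied by $K$ rather than $K^2$. If $s\triangleq M/(2K-1)^2\ge1$, the best choice is $\lambda=1-1/s$, which gives
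\begin{equation}\label{opt}
P_e\le\sqrt{K(N-K)}\,\big(se^{1-s}\big)^{K-\frac12}.
\end{equation}

\section{Numerical Comparison}
Table \ref{tab} lists the values of $M$ at which the two guarantees reach $\epsilon=10^{-1}$ when $N=200$. The entries are evaluations of the formulas, not simulations. The column $K=2$ is the example considered in \cite{Duan19}.

\begin{table}[h]
\centering
\caption{Thresholds on $M$ for $N=200$ and $\epsilon=10^{-1}$}\label{tab}
\begin{tabular}{lccc}
\hline
 & $K=2$ & $K=4$ & $K=8$\\
\hline
Bound \eqref{count} with the best $g$ & 82.5 & 353.1 & 1505.2\\
Bound \eqref{opt} & 57.4 & 195.8 & 639.0\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
The SD guarantee of \cite{Duan19} follows from a count of words and the triangle, Cauchy--Schwarz, and Markov inequalities. The original proof uses a moment comparison with Bernoulli vectors, an external estimate for Bernoulli sums, a bound on the distribution of the coherence, Gershgorin's theorem, and a conditional analysis of the $K$ residuals. None of these is needed here. Condition \eqref{cond} involves neither the signal nor the iterates, so the dependence of the residuals on $\bA$ never has to be addressed.

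One of the omitted steps is in fact not valid as stated. For $M=g=4$, the product bound in \cite[Theorem 1]{Duan19} assigns positive probability, for every $N$, to the event $\max_{n\ne l}|\ba_n^*\ba_l|<1/\sqrt2$. Divide the circle into eight equal arcs. If $N>8^4$, some two columns have their phases in the same arc in every row, and their inner product has real part at least $\cos(\pi/4)$. The event is therefore empty. Theorem \ref{thm} confirms that the SD guarantee is unaffected.

Our bound retains a term of order $K^2$. For a single fixed signal and Gaussian or Bernoulli matrices, the method of \cite{Tropp07} reaches order $K\ln(N/\epsilon)$ by means of singular value estimates. The present argument does not reach that order, but it covers all signals with the given support.

\appendices
\section{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}
\begin{proof}
Let $W=\zeta_1+\cdots+\zeta_M$, with independent terms uniform on the unit circle, and expand $|W|^{2k}=W^k\overline W{}^k$. The term $\zeta_{m_1}\cdots\zeta_{m_k}\bar\zeta_{p_1}\cdots\bar\zeta_{p_k}$ has mean $1$ if the word $(p_1,\ldots,p_k)$ is a rearrangement of $(m_1,\ldots,m_k)$, and mean $0$ otherwise. There are $M^k$ words, each with at most $k!$ rearrangements, so
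\[
\E\big[e^{\lambda|W|^2/M}\big]=\sum_{k\ge0}\lambda^k\,\frac{\E[|W|^{2k}]}{k!\,M^k}\le\frac1{1-\lambda}.
\]
A fixed rotation of a uniform phase is uniform. Thus, given $\ba_n$, the variables $M\ba_n^*\ba_l=\sum_m\bar\zeta_{mn}\zeta_{ml}$, $l\ne n$, are independent copies of $W$. Multiplying over $l\in\cS\setminus\{n\}$ gives \eqref{mgf}.
\end{proof}

\section{Proof of Lemma \ref{lem:omp}}\label{app:omp}
\begin{proof}
Suppose that $t\le K$ and $\cS_{t-1}\subset\cS$. Then $\br_{t-1}=\bA\bz$, where $\bz=\bx-\hat\bx_{t-1}$ is supported in $\cS$ and is nonzero because $|\cS_{t-1}|<K$. Choose $i\in\cS$ with $|z_i|$ largest. For every $j\notin\cS$,
\begin{align*}
\frac{|\ba_i^*\br_{t-1}|-|\ba_j^*\br_{t-1}|}{|z_i|}
&\ge1-\!\sum_{l\in\cS\setminus\{i\}}\!|\ba_i^*\ba_l|-\sum_{l\in\cS}|\ba_j^*\ba_l|\\
&\ge1-\sqrt{(2K-1)(Q_i+Q_j)}>0,
\end{align*}
by the triangle inequality and the Cauchy--Schwarz inequality for $2K-1$ terms. In particular $\ba_i^*\br_{t-1}\ne0$, so $i\notin\cS_{t-1}$. The index $i$ is thus available and strictly beats every $j\notin\cS$, whence $n_t\in\cS$. By induction, $\cS_K=\cS$.
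\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
By Lemma \ref{lem:omp}, we may take $P_e$ to be the probability that \eqref{cond} fails. Put
\[
U=\sum_{i\in\cS}e^{\lambda MQ_i},\qquad V=\sum_{j\notin\cS}e^{\lambda MQ_j}.
\]
If \eqref{cond} fails, then $UV\ge e^{\lambda M/(2K-1)}$. Markov's inequality, the Cauchy--Schwarz inequality, and Lemma \ref{lem:mgf} give
\[
e^{\frac{\lambda M}{4K-2}}P_e\le\E\big[\sqrt{UV}\big]\le\sqrt{\E[U]\,\E[V]}
\le\frac{\sqrt{K(N-K)}}{(1-\lambda)^{K-\frac12}},
\]
which is \eqref{strong}.

To obtain \eqref{weak}, take $\lambda=\frac2g\cdot\frac{2K-1}{K^2}$, so that the two exponentials agree. Both factors of $\lambda$ are at most $1$, hence
\[
1-\lambda\ge1-2/g\quad\text{and}\quad 1-\lambda\ge(1-1/K)^2.
\]
The second inequality gives $(1-\lambda)^{-(K-1)}\le2K$. Indeed, this is trivial for $K=1$, and $(1+\frac1{K-1})^{2(K-1)}$ equals $4$ for $K=2$, equals $81/16$ for $K=3$, and is always below $e^2<8$. Since $\sqrt{K(N-K)}\le N/2$, the prefactor in \eqref{strong} is at most $\frac N2\cdot2K\cdot(1-2/g)^{-1/2}$. This proves \eqref{weak}, and solving for $M$ gives \eqref{count}.
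\end{proof}

\begin{thebibliography}{10}

\bibitem{Duan19}
Q.~Duan, T.~Kim, L.~Dai, and E.~Perrins, ``Coherence statistics of structured random ensembles and support detection bounds for OMP,'' arXiv:1909.07616, 2019.

\bibitem{Tropp07}
J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~4655--4666, 2007.

\bibitem{Kunis08}
S.~Kunis and H.~Rauhut, ``Random sampling of sparse trigonometric polynomials II: Orthogonal matching pursuit versus basis pursuit,'' \emph{Found. Comput. Math.}, vol.~8, 2008; arXiv:math/0604429.

\bibitem{Tropp04}
J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~2231--2242, 2004.

\bibitem{Richmond09}
L.~B. Richmond and J.~Shallit, ``Counting abelian squares,'' \emph{Electron. J. Combin.}, vol.~16, no.~1, R72, 2009.

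\bibitem{Borwein10}
J.~M. Borwein, D.~Nuyens, A.~Straub, and J.~Wan, ``Random walks in the plane,'' in \emph{Proc. FPSAC}, 2010, pp.~191--202.

\bibitem{Barg15}
A.~Barg, A.~Mazumdar, and R.~Wang, ``Restricted isometry property of random subdictionaries,'' arXiv:1506.06345, 2015.

\bibitem{Gribonval08}
R.~Gribonval and M.~Nielsen, ``Beyond sparsity: Recovering structured representations by $\ell^1$ minimization and greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~28, no.~1, pp.~23--41, 2008.

\bibitem{Denis09}
L.~Denis, D.~A. Lorenz, and D.~Trede, ``Greedy solution of ill-posed problems: Error bounds and exact inversion,'' \emph{Inverse Problems}, vol.~25, 2009; arXiv:0904.0154.

\bibitem{Foucart13}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\end{thebibliography}
\end{document}
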